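# Truncation Thresholds and Iteration Counts for Poisson-Gaussian EM at High Photon Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gain, offset and read noise of a photon detector can be estimated from a bleaching image sequence by an Expectation-Maximization (EM) algorithm of Jezierska et al. Its infinite series are cut to windows of half-width $\Delta\rho$, where $\rho$ is the read noise in photon units, and $\Delta=5$ was recommended empirically. We determine how large $\Delta$ must be when the intensities have order $\lambda\to\infty$, each pixel decays by a factor bounded away from one and infinity, and $\rho=\lambda^\beta$ with $0<\beta<1/2$.

When the series share one window, the sequence is long and the iteration starts near the true parameters, a sharp transition occurs at $\Delta\sim2\sqrt{\ln(\lambda/\rho^2)}$. Above it, the estimated Gaussian variance settles near an explicit fraction of the true value, always larger than one half. Below it, the estimate drops under every fixed fraction. When each series has its own window, as in the published formulas, and $2\Delta\rho$ is not too close to an integer, the computed Cramér-Rao bound on this variance is asymptotically correct if and only if $\Delta^2-\ln(\lambda^5/\rho^8)\to+\infty$. No constant $\Delta$ meets either requirement. Finally, for long sequences and starting points near the truth, untruncated EM needs order $\lambda^2/\rho^2$ iterations in the worst case.

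## 1 Introduction

Poisson-Gaussian models describe detectors in which a scaled photon count is read with electronic noise. Their likelihood is an infinite series, which every implementation must approximate. Jezierska, Chaux, Pesquet, Talbot and Engler [1] gave an EM algorithm that estimates the detector parameters together with an amplitude and a decay rate for each pixel. They locate the dominant terms with the Lambert function, keep about $2\Delta\rho$ of them, and bound the remainder. In their experiments nothing is gained beyond $\Delta=5$. Yet $\Delta=3$, which discards only about $0.3\%$ of a Gaussian, lowers the estimated read noise by $58\%$.

Earlier analyses of truncation concern the error in one series [1–3]. The related algorithm of Hendrickson and Haefner cuts its series at Poisson quantiles [4]. More generally, truncated expectation steps have a variational interpretation [5, 6], and approximate expectation steps can bias the estimates [7, 8]. EM is also known to be slow when most of the information is missing [9], notably in linear models with low noise [10]. We know of no earlier result that gives the window width or the iteration count required by the estimator of [1].

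We obtain these quantities at high counts, under Assumption (A) below. The formulas of [1] give each series a separate window. A common window is the alternative that keeps the expectation step a probability average, as in [5, 6]. We treat both.

- **Common window.** For long sequences and starts near the truth, the ratio $x$ of estimated to true variance is governed by $x(1-x)=\gamma$, where $\gamma$ is an explicit normalized truncation error. The estimate collapses when $\gamma>1/4$.
- **No truncation.** In the same setting, order $\lambda^2/\rho^2$ iterations suffice, and some starts require that many.
- **Separate windows.** Under a nonresonance condition on $2\Delta\rho$, the computed Cramér-Rao bound on the variance is too small by a factor of order $1+\lambda^5e^{-\Delta^2}/\rho^8$. For an explicit range of sample sizes, one iteration from the true parameters already destroys the variance estimate.

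The results on iterates concern the sample algorithm, with all its parameters updated. The proofs use exponential tilting [11] and the comparison method for cooperative systems [12].

Section 2 fixes the regime and Section 3 describes the algorithm. Section 4 studies its iterates, and Section 5 its performance bounds. Section 6 returns to the experiment of [1], and Section 7 concludes. The longer computations are in the appendices.

## 2 Problem

Let $i=(s,t)$ range over $S$ pixels and $T$ frames. Put $N=ST$, and let $\langle\cdot\rangle$ denote the average over $i$. We observe
$$r_i=\alpha_0Q_i+W_i,\qquad Q_i\sim\mathcal P(\lambda_i),\quad W_i\sim\mathcal N(c_0,\sigma_0^2),$$
with all variables independent. A candidate parameter $\theta=(u,k,\alpha,c,\sigma^2)$ has intensities $v_i=u_se^{-k_st}$. The algorithm is equivariant under increasing affine maps of the data, so we take $\alpha_0=1$ and $c_0=0$.

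Fix $K>1$ and $\beta\in(0,1/2)$, and let $\lambda\to\infty$. We use two assumptions.

**(A)** $\lambda_{s,t}=\lambda\bar u_se^{-\bar k_st/T}$ with $\bar u_s,\bar k_s\in[1/K,K]$. Moreover $T\ge3$, $N\le\lambda^K$ and $\rho_0:=\sigma_0/\alpha_0=\lambda^\beta$.

**(B)** $T\ge\lambda^\nu$ for a fixed $\nu>\max(1,2-4\beta)$.

The width satisfies $1\le\Delta\le\ln\lambda$. In Section 4 we also allow untruncated EM, for which $\delta=0$.

| Symbol | Definition |
|---|---|
| $\rho$, $\eta$ | $\sigma/\alpha$ and $\rho_0^2/\lambda$ |
| $w_i$, $\mu_j$ | $\lambda/\lambda_i$ and $\langle w^j\rangle$ |
| $\mathcal V$ | $\eta^2(\mu_2-\mu_1^2)$, the variance of $\rho_0^2/\lambda_i$ over $i$ |
| $\varphi_\rho$, $\varphi$ | densities of $\mathcal N(0,\rho^2)$ and $\mathcal N(0,1)$ |
| $\delta$ | $2\Delta\varphi(\Delta)/\operatorname{erf}(\Delta/\sqrt2)$ |
| $x$, $z$ | $\sigma^2/\sigma_0^2$ and $(1-\alpha)/\eta$ |
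| $\xi_i$, $g_i$ | noise $r_i-\lambda_i$ and misfit $c+\alpha v_i-\lambda_i$ |
| $B$ | $\lambda^{\min(\beta,1-2\beta)/4}$ |

*Table 1: Notation.*

The number $\delta$ is the variance lost by conditioning a standard Gaussian to $[-\Delta,\Delta]$. For fixed $M\ge1$, we work in the neighborhood
$$\mathcal R(M)=\{\theta:\ |c|\le MB,\ \max_i|g_i|\le MB,\ |z|\le M,\ 1/M\le x\le M\}.$$
There $v_i=\lambda_i(1+O(\eta))$. Error terms are uniform in $i$, $\Delta$ and $\theta\in\mathcal R(M)$, and $\tilde O$ hides powers of $\ln\lambda$. Each of $1/\eta$, $B$, $\rho_0/B$ and $1/(\eta B)$ is a positive power of $\lambda$.

We record two consequences of (A).

First, within each pixel, $w$ and $1/w$ are **uniformly non-affine**: their mean square distances to the affine functions of $t$ are bounded below. This follows by compactness, including the limit $T\to\infty$. In particular $\mathcal V\asymp\eta^2$.

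Second, call an observation **typical** if $|\xi_i|\le\sqrt\lambda\ln\lambda$. By Chernoff's bound, it is atypical with probability smaller than every power of $1/\lambda$.

## 3 Truncated EM iteration

### 3.1 Expectation step

Drop the index $i$. Put $y=(r-c)/\alpha$, $e=y-v$ and $V=v+\rho^2$. Define $q=q(y)$ and $\ell$ by
$$y=q+\rho^2\ell,\qquad \ell=\ln(q/v).$$
This $q$ is the Lambert function center of [1]. The conditional law of $Q$, whose expectation we denote by $\mathsf E$, is
$$p(j)\propto\frac{v^j}{j!}e^{-(y-j)^2/2\rho^2}\propto\frac{q^j}{j!}e^{-(j-q)^2/2\rho^2}.\tag{1}$$
For a typical observation and $\theta\in\mathcal R(M)$, we have $e=\tilde O(\sqrt\lambda)$. Inverting $e=v(\exp\ell-1)+\rho^2\ell$ gives
$$\ell=\frac eV-\frac{ve^2}{2V^3}+\tilde O(\lambda^{-3/2}),\qquad q=v+\frac{ve}V+\tilde O(\eta).\tag{2}$$

For $d=0,1,2$, let
$$\mathcal W_d=\{j\in\mathbb N:\ |j-d-q(y-d)|<\Delta\rho+1\},\qquad\kappa=\sum_{\mathcal W_0}p(j).$$
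The rule of [1, Sec. 4.1], which we call **separate windows**, is
$$\hat{\mathsf E}Q=\frac1\kappa\sum_{\mathcal W_1}jp(j),\qquad \hat{\mathsf E}Q(Q-1)=\frac1\kappa\sum_{\mathcal W_2}j(j-1)p(j).\tag{3}$$
The **common window** rule uses $\mathcal W_0$ in both sums. In either case $\hat{\mathsf E}$ extends linearly to quadratic polynomials, with $\hat{\mathsf E}1=1$.

Put $X=Q-q$, and let $\psi\in[-1/2,1/2]$ be the midpoint of $\mathcal W_0$ minus $q$. The next lemma is proved in Appendix A.

**Lemma 3.1** *For all $y$ and $\rho\ge1$, we have $p(j)/\kappa\le2e^{-(j-q)^2/2\rho^2}$. Under (A), for a typical observation and $\theta\in\mathcal R(M)$,*
$$\mathsf EX=-\frac{\rho^2q}{2(q+\rho^2)^2}+\tilde O(\eta/\lambda),\qquad \mathsf EX^2=\frac{\rho^2q}{q+\rho^2}+\tilde O(\eta^2),\tag{4}$$
*and the common window gives*
$$\hat{\mathsf E}X-\mathsf EX=\delta(\psi+o(1)),\qquad \hat{\mathsf E}X^2-\mathsf EX^2=-\delta\rho^2(1+o(1)).\tag{5}$$
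*Moreover, if $|j-q|=\Delta\rho+O(1)$, then*
$$p(j)/\kappa\sim p_*:=\frac{\delta}{2\Delta\rho}\asymp\frac{e^{-\Delta^2/2}}{\rho}.\tag{6}$$

### 3.2 Maximization step

Put $m=\hat{\mathsf E}Q$ and
$$A_0=\langle\hat{\mathsf E}(y-Q)\rangle,\qquad A_1=\langle\hat{\mathsf E}Q(y-Q)\rangle,\qquad A_2=\langle\hat{\mathsf E}(y-Q)^2\rangle.$$
The update $\theta\mapsto\theta^+$ of [1, Sec. 3] takes the following form. In each pixel, $v^+$ is the exponential satisfying
$$\sum_tv^+=\sum_tm,\qquad \sum_ttv^+=\sum_ttm.\tag{7}$$
It is unique by [1, Prop. 4.1]. The detector parameters satisfy
$$H\begin{bmatrix}c^+-c\\ \alpha^+-\alpha\end{bmatrix}=\alpha\begin{bmatrix}A_0\\A_1\end{bmatrix},\qquad H=\begin{bmatrix}1&\langle m\rangle\\ \langle m\rangle&\langle\hat{\mathsf E}Q^2\rangle\end{bmatrix},\tag{8}$$
$$(\sigma^2)^+=\alpha^2\left(A_2-[A_0\ A_1]\,H^{-1}[A_0\ A_1]^\top\right).\tag{9}$$
Whenever $m_i\sim\lambda_i$ and $\hat{\mathsf E}Q_i^2\sim\lambda_i^2$ uniformly, we have $\det H\asymp\lambda^2$. The quadratic form in (9) is then $O(A_0^2+A_1^2/\lambda^2)$.

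## 4 Behavior of the iterates

This section uses the common window unless stated otherwise.

### 4.1 Reduction to two variables

Put $\omega=\eta B+\delta$. The following result, proved in Appendix B, reduces the $2S+3$ update equations to a planar recursion.

**Proposition 4.1** *Assume (A) and (B), and fix $M$. There are deterministic numbers $h_i$, bounded in terms of $K$, and a function $\zeta(\theta)=z+o(1)$ with the following properties. With probability tending to one, simultaneously for all $\theta\in\mathcal R(M)$ and all $\Delta$,*
$$|c^+-c|+\lambda|\alpha^+-\alpha|=O(\omega),\qquad g_i^+=c^+h_i+O(1),\tag{10}$$
$$x^+=x+x\left[\eta^2x\big(\mu_1\zeta+\mu_2(1-x)\big)-\delta\right]+o(\eta^2+\delta).\tag{11}$$
*If $\theta$ is also the update of a point of $\mathcal R(M)$, then, for some positive $\vartheta\asymp\eta$,*
$$c^+=(1-\vartheta)c+o(\eta B)+O(\delta),\tag{12}$$
$$\zeta^+=\zeta-\frac\eta\lambda\,\frac{x}{2\mu_{-2}}\big(\zeta+\mu_1(1-x)\big)+o\!\left(\frac{\eta^2+\delta}{\lambda\eta}\right).\tag{13}$$

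Equation (11) shows the mechanism. Truncation removes a fraction $\delta$ of the variance at each iteration, while the data restore a fraction of order only $\eta^2$.

### 4.2 The truncation threshold

Fix $M_0\ge Ke^K$. A **good start** is a point of $\mathcal R(M_0)$ with $2/3\le x\le2$ and $|z|\le\mu_1/2$. The true parameter is one. Superscripts denote iteration numbers.

**Theorem 4.2** *Assume (A) and (B), use the common window, and fix $\varepsilon\in(0,1)$. In (i) and (ii), suppose that $\delta/\mathcal V\to\gamma\in[0,\infty]$. There is a constant $C$ such that the following hold with probability tending to one.*

*(i) If $\gamma<1/4$, put*
$$x_\gamma=\frac{1+\sqrt{1-4\gamma}}2.$$
*From every good start, for all $n\ge C\lambda^2/\rho_0^2$,*
$$|x^{(n)}-x_\gamma|\le\varepsilon,\qquad |\alpha^{(n)}-1-\eta\mu_1(1-x_\gamma)|\le\varepsilon\eta.$$

*(ii) If $\gamma>1/4$, then from every start in $\mathcal R(M_0)$ we have $x^{(n)}<\varepsilon$ for some $n\le C\lambda^2/\rho_0^2$.*

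*(iii) Even if $\Delta$ is chosen from the data and the current iterate, with one value for all observations, every fixed point in $\mathcal R(M_0)$ satisfies $\delta=\mathcal V\,(x(1-x)+o(1))$.*

**Proof.** Work on the event of Proposition 4.1, with $M$ large in terms of $M_0,K,\gamma,\varepsilon$. The moments $\mu_j$ range over a compact set on which $\mu_2>\mu_1^2$, so the constants below do not depend on $\lambda$.

*Fixed points.* At a fixed point, (11) forces $\delta=O(\eta^2)$. Then (13) gives $\zeta=-\mu_1(1-x)+o(1)$. Substitution in (11) proves (iii).

*Offset and intensities.* As long as the preceding iterates lie in $\mathcal R(M)$, equations (10) and (12) give
$$|c^{(n)}|\le M_0B+o(B)+O(\delta\min(n,1/\eta)).$$
The last term is $O(1)$ if $\gamma<\infty$ or $n=O(1/\delta)$. In these cases, (10) shows that the orbit cannot leave $\mathcal R(M)$ through the constraints on $c$ or $g$. Also by (10), the first iteration changes $z$ by $o(1)$.

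*The case $\gamma=\infty$.* Inside $\mathcal R(M)$, (11) gives $x^+\le(1-\delta/2)x$. By (13), $O(1/\delta)$ iterations move $\zeta$ by $O(1/\rho_0^2)$. Hence $x<\varepsilon$ after $O(1/\delta)=o(\lambda/\eta)$ iterations. Since $\lambda/\eta=\lambda^2/\rho_0^2$, this proves (ii) in this case.

*A comparison principle for $\gamma<\infty$.* From the second iteration on,
$$x^+-x=\eta^2\left[\mu_1x^2(\zeta-\Gamma_1(x))+o(1)\right],\qquad \zeta^+-\zeta=\frac\eta\lambda\left[\frac{x(\Gamma_2(x)-\zeta)}{2\mu_{-2}}+o(1)\right],$$
where
$$\Gamma_2(x)=\mu_1(x-1),\qquad \Gamma_1(x)=\Gamma_2(x)+\frac{\mu_2-\mu_1^2}{\mu_1x}\big(\gamma-x(1-x)\big).$$
Put $\Gamma=(\Gamma_1+\Gamma_2)/2$ and
$$\mathcal Q^-(b)=\{x\le b,\ \zeta\le\Gamma(b)\},\qquad\mathcal Q^+(b)=\{x\ge b,\ \zeta\ge\Gamma(b)\}.$$
Suppose that $b(1-b)<\gamma$ on $[b_1,b_2]\subset(0,\infty)$. We claim that, while it remains in $\mathcal R(M)$, an orbit in $\mathcal Q^-(b_2)$ stays there and enters $\mathcal Q^-(b_1)$ permanently within $O(\lambda/\eta)$ iterations.

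Indeed, $\Gamma_2<\Gamma<\Gamma_1$ on the interval, and $\Gamma_2$ is increasing. By compactness there is $\epsilon_0>0$ such that, for every $b\in[b_1,b_2]$ and $(x,\zeta)\in\mathcal Q^-(b)$,
$$x\ge b-\epsilon_0\ \Rightarrow\ \zeta-\Gamma_1(x)\le-\epsilon_0,\qquad \zeta\ge\Gamma(b)-\epsilon_0\ \Rightarrow\ \Gamma_2(x)-\zeta\le-\epsilon_0.$$
All steps are $o(1)$, so $\mathcal Q^-(b)$ is invariant. After $O(\eta^{-2}+\lambda/\eta)=O(\lambda/\eta)$ steps, both coordinates remain at least $\epsilon_0/2$ below their bounds. By uniform continuity of $\Gamma$, we may then lower $b$ by a fixed amount. Finitely many repetitions prove the claim.

Where $b(1-b)>\gamma$, the same argument with reversed inequalities moves the orbit from $\mathcal Q^+(b_1)$ into $\mathcal Q^+(b_2)$.

*Proof of (i).* We have $\Gamma(1/2)<-\mu_1/2$ and $\Gamma(3)>2\mu_1$. After one iteration, a good start therefore lies in $\mathcal Q^+(1/2)\cap\mathcal Q^-(3)$. This rectangle is invariant, so the orbit never leaves $\mathcal R(M)$. Apply the comparison principle on $[1/2,x_\gamma-\varepsilon']$ and $[x_\gamma+\varepsilon',3]$, with $\varepsilon'$ small. The conclusion follows from $\Gamma(x_\gamma)=-\mu_1(1-x_\gamma)$.

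*Proof of (ii) for finite $\gamma$.* Now $b(1-b)<\gamma$ for every $b>0$. The first iterate lies in $\mathcal Q^-(b_2)$ for some $b_2$ depending only on $M_0$ and $K$. Also, $\zeta$ increases whenever $\zeta\le-\mu_1-1$. Thus the only possible exit from $\mathcal R(M)$ is through $x<1/M<\varepsilon$. If there is no such exit, the orbit reaches $\mathcal Q^-(\varepsilon/2)$ within $O(\lambda/\eta)$ iterations. □

Solving $\delta=\mathcal V/4$ gives the critical width:
$$\Delta_*^2=2\ln\frac1{\mathcal V}+\ln\ln\frac1{\mathcal V}+\ln\frac{64}\pi+o(1).$$
The critical number of terms per observation is therefore
$$2\Delta_*\rho_0\sim4\rho_0\sqrt{\ln(\lambda/\rho_0^2)}.$$
Every constant $\Delta\ge1$ falls under case (ii).

### 4.3 Number of iterations

The iteration count in Theorem 4.2(i) has the right order.

**Theorem 4.3** *Assume (A) and (B). Use untruncated EM, or the common window with $\gamma=0$, or separate windows with $\Delta^2\ge8\ln\lambda$. Then Theorem 4.2(i) holds with $x_\gamma=1$.*

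*Conversely, start from $z=\mu_1/2$, $x=1$, $c=0$, $g=0$. There are $C_1,C_2>0$ such that, with probability tending to one,*
$$1-\alpha^{(n)}\ge\frac{\eta\mu_1}4,\qquad x^{(n)}\ge1+\frac{\mu_1^2}{5\mu_2}\qquad\text{whenever}\quad C_1\frac{\lambda^2}{\rho_0^4}\le n\le C_2\frac{\lambda^2}{\rho_0^2}.$$

**Proof.** The centers of the three windows differ by $O(\eta)$, so the windows differ in at most two edge points. If $\Delta^2\ge8\ln\lambda$, then (5) and (6) show that separate windows change $\mathsf EX$ by $O(\lambda^{-3})$ and $\mathsf EX^2$ by $O(\lambda^{-2})$. These changes fit within the errors in (4). Appendix B uses only (4), (5) and linearity, so it applies with $\delta=0$.

The given start is good, so its orbit stays in $\mathcal R(M)$. By (13), each step moves $\zeta$ by $O(\eta/\lambda)$. Hence $\zeta^{(n)}\ge\mu_1/3$ for $n\le C_2\lambda/\eta$, which gives the first inequality. During this time,
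$$\mu_1\zeta+\mu_2(1-x)\ge\mu_1^2/12\qquad\text{if } x\le1+\mu_1^2/(4\mu_2).$$
By (11), the second inequality is reached within $O(\eta^{-2})$ steps and then persists. □

The lower bound on terms is specific to truncation. One can replace the series by the main terms of (4), a saddlepoint approximation in the spirit of [11, 13]. The same proofs then apply with $\delta=0$. This removes both the summation and the collapse, but leaves the iteration count unchanged.

### 4.4 A fixed detector

A collapse also occurs when the read noise does not grow with $\lambda$. The proof is in Appendix C.

**Proposition 4.4** *Assume (A), except that $\rho_0>0$ is now constant. Fix $\Delta\ge2$ and $n$, and start the common window iteration at the true parameter. With probability tending to one as $\lambda\to\infty$,*
$$(\rho^{(n)})^2\le\max\{\rho_\Delta^2,\ (1-\delta_0)^n\rho_0^2\},$$
*where $\rho_\Delta=\max\{1,(\Delta+3)/(2\pi)\}$ and $\delta_0=(\Delta+2)\varphi(\Delta+2)/2$.*

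With $\Delta=5$, enough iterations and then enough light bring the reported read noise below $1.28$ photons, whatever its true value. The guaranteed rate $\delta_0$ is very small, so this is a qualitative statement.

## 5 Performance bounds with separate windows

We now use (3) at the true parameter, so that $\rho=\rho_0$, $v=\lambda_i$ and $e=\xi$. Let $\mathbb E$ denote expectation over the data. The Monte Carlo estimate of the Fisher matrix in [1, Sec. 5.1] converges to $\sum_i\mathbb E\,\hat U_i\hat U_i^\top$, where $\hat U_i$ is the score computed with $\hat{\mathsf E}$. Let $\widehat{\mathrm{CRB}}$ be the $\sigma^2$ entry of its inverse, and let $\mathrm{CRB}$ be the exact bound. Put
$$\chi=\lambda^5e^{-\Delta^2}/\rho_0^8.$$

**Theorem 5.1** *Assume (A) and the nonresonance condition $\operatorname{dist}(2\Delta\rho_0,\mathbb Z)/\eta\to\infty$. Use separate windows.*

*(i) We have $\mathrm{CRB}\asymp\lambda^2/N$ and, for a constant $C$,*
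$$(1-o(1))(1+\chi/C)\le\frac{\mathrm{CRB}}{\widehat{\mathrm{CRB}}}\le(1+o(1))(1+C\chi).$$
*In particular, this ratio tends to one if and only if $\chi\to0$.*

*(ii) Suppose that $N\eta\to\infty$ and $N=o(\chi\eta^2)$. Then one iteration from the true parameter gives $|(\sigma^2)^+|/\sigma_0^2\to\infty$ in probability.*

For constant $\Delta$, part (ii) covers $\lambda^2/\rho_0^4\ll N\ll\lambda^3/\rho_0^4$. In this range the exact bound is $o(\sigma_0^4)$, yet the first computed variance is either negative or far too large.

**Proof.** *Exact scores.* A general linear combination of the scores is $\mathsf EP(Q)$, where
$$P(j)=\tilde b_1\big((y-j)^2-\rho^2\big)+\tilde b_2\big(j(y-j)-\rho^2(j-v)\big)+\tilde b_3(y-j)+\tilde b_4(j-v).$$
Here $\tilde b_1,\tilde b_2,\tilde b_3$ are scalars, and $\tilde b_4$ is affine in $t$ within each pixel. Only the first term involves the score of $\sigma^2$. Write
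$$(\tilde b_1,\tilde b_2,\tilde b_3,\tilde b_4)=\Big(\frac{\lambda b_1}{\rho^4},\frac{b_2}{\rho^2},\frac{\sqrt\lambda\, b_3}{\rho^2},\frac{b_4}{\sqrt\lambda}\Big),\qquad\|b\|^2=b_1^2+b_2^2+b_3^2+\langle b_4^2\rangle.$$
Put $Z=\xi/\sqrt v$. For typical observations, (2) and (4) show that the coefficients of $b_1,\dots,b_4$ in $\mathsf EP$ are, up to $o(1)$,
$$w(Z^2-1),\qquad (Z^2-1)/2,\qquad \sqrt w\,Z,\qquad Z/\sqrt w.\tag{14}$$
The first bound of Lemma 3.1 and $q\le\max(y,v)$ bound all exact and computed scores by a polynomial in $\lambda$ and $|y|$. Atypical observations thus contribute $o(\|b\|^2)$ to their second moments. Since $w$ is uniformly non-affine,
$$I(b):=\langle\mathbb E(\mathsf EP)^2\rangle=\Big\langle2\Big(b_1w+\frac{b_2}2\Big)^2+\frac{(b_3w+b_4)^2}w\Big\rangle+o(\|b\|^2)\asymp\|b\|^2.\tag{15}$$
The Schur complement formula gives
$$1/\mathrm{CRB}=\frac N{4\lambda^2}\min_{b_1=1}I(b).$$
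The same formula holds for $\widehat{\mathrm{CRB}}$ with $\hat I(b)=\langle\mathbb E(\hat{\mathsf E}P)^2\rangle$.

*Mismatched windows.* For typical observations, the center of $\mathcal W_d$ is $q+d\eta w(1+o(1))$. The windows differ only if their upper or lower end advances, either between $d=0$ and $1$ or between $d=1$ and $2$. Nonresonance makes these four events disjoint. By Lemma B.1, each has probability $\eta w(1+o(1))$.

Let $Y$ be the separate window value of $\hat{\mathsf E}P$ minus its common window value, set to zero for atypical observations. Let $j$ be the point gained or lost, and put $D=\tilde b_4-\tilde b_3$. An advance between $d=0$ and $1$ gives
$$Y=\pm\frac{p(j)}\kappa\big(P(j)-P(0)\big)=\pm\frac{jp(j)}\kappa\left[\tilde b_1(j-2y)+\tilde b_2(y-j-\rho^2)+D\right].$$
An advance between $d=1$ and $2$ gives
$$Y=\pm\frac{j(j-1)p(j)}\kappa(\tilde b_1-\tilde b_2).$$
Here $j\sim y\sim v$. Put $\mathcal M^2=\lambda^2(\tilde b_1^2+\tilde b_2^2)+\langle D^2\rangle$. By (6),
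$$J(b):=\langle\mathbb EY^2\rangle=2\eta p_*^2\left\langle wv^2\big[(D-\tilde b_1v)^2+v^2(\tilde b_1-\tilde b_2)^2\big]\right\rangle+o(\eta p_*^2\lambda^2\mathcal M^2).$$
Since $D$ is affine and $v/\lambda$ is uniformly non-affine, $J(b)\asymp\eta p_*^2\lambda^2\mathcal M^2$. Consequently
$$\chi b_1^2/C\le J(b)\le C\chi\|b\|^2.\tag{16}$$

*Proof of (i).* By (5), the common window error in $\mathsf EP$ has mean square $O(\delta^2\mathcal M^2)=o(J)$ on typical observations. By (14) and (15), the mean square of $\mathsf EP$ restricted to the four events is $\tilde O(\eta)\|b\|^2=o(I)$. Cauchy-Schwarz now gives
$$\hat I(b)=(1+o(1))\,(I(b)+J(b))$$
uniformly in $b$. Minimize over $b_1=1$. The lower bound follows from (16). For the upper bound, insert the minimizer of $I$, whose norm is bounded by (15).

*Proof of (ii).* With probability tending to one, all observations are typical. Since $p_*=O(1/\rho)$, the observation following (9) applies. The common window parts of $A_0$ and $A_1/\lambda$ are $o(\rho)$, and that of $A_2$ is $O(\rho^2)$. The mismatches contribute $O(\eta\lambda p_*)=O(\rho)$ in expected absolute value to $A_0$ and $A_1/\lambda$. Hence (9) gives
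$$(\sigma^2)^+=\langle Y\rangle+O_P(\rho^2),$$
where $Y$ now corresponds to $P(j)=(y-j)^2-\rho^2$.

The $Y_i$ are independent and bounded by $C\lambda^2p_*$. They vanish with probability $1-O(\eta)$, so their variances have the same order $\eta\lambda^4p_*^2$ as their second moments. As $N\eta\to\infty$, Lyapunov's theorem shows that $\langle Y\rangle$ is asymptotically normal, with variance of order
$$\eta\lambda^4p_*^2/N\asymp\rho^4\chi\eta^2/N\gg\rho^4.$$
Whatever its mean, it lies in a given interval of length $O(\rho^2)$ with probability tending to zero. □

## 6 Relation to published experiments

Table 2 of [1] varies $\Delta$ with $\alpha_0=5$ and $\sigma_0\approx14.1$. At $\Delta=4$, the mean estimate of $\sigma$ is about $14.0$. At $\Delta=3$ it is about $5.9$, and the mean gain rises to $5.29$. The abrupt change and both signs agree with the mechanism of Section 4. This agreement is only qualitative. The experiment lies outside our asymptotic regime, and we do not know which window rule its code used. We report no new simulations.

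For orientation, $\Delta=5$ gives $\delta\approx1.5\times10^{-5}$. The critical relation $\delta=\mathcal V/4$ then holds when $\rho_0^2/\lambda_i$ has standard deviation about $0.008$. With $\rho_0^2=8$, the relation $\chi=1$ holds near $\lambda=800$ photons. These figures evaluate asymptotic formulas and are not finite-sample guarantees.

## 7 Conclusions

A small error in each Poisson-Gaussian series does not ensure a small error in the estimator. In the high-count regime studied here, a common window has critical width $\Delta^2\sim4\ln(\lambda/\rho_0^2)$ for long sequences started near the truth. Nonresonant separate windows have critical width $\Delta^2\sim\ln(\lambda^5/\rho_0^8)$ for the computed variance bound. Removing the truncation does not remove the worst-case cost of order $\lambda^2/\rho_0^2$ iterations.

Two questions remain open. Theorem 4.2(ii) does not describe the orbit after its collapse. We also have not determined the long-run behavior of separate windows when $\Delta^2<8\ln\lambda$.

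## A Proof of Lemma 3.1

The factor $q^j/j!$ in (1) is largest at $\lfloor q\rfloor$, which belongs to $\mathcal W_0$. Comparison with this term proves the first bound.

**Exact moments.** Let $F$ be the density of $Q'-q+\rho Z'$, where $Q'\sim\mathcal P(q)$ and $Z'\sim\mathcal N(0,1)$ are independent. By (1),
$$\mathsf EX=\rho^2F'(0)/F(0),\qquad \mathsf EX^2=\rho^2+\rho^4F''(0)/F(0).$$
The characteristic function of $F$ is $\exp(q(e^{\mathrm i\tau}-1-\mathrm i\tau)-\rho^2\tau^2/2)$. Its modulus is at most $e^{-2q\tau^2/\pi^2}$ on $[-\pi,\pi]$, and at most $e^{-\rho^2\tau^2/2}$ everywhere. The range $|\tau|>\lambda^{-1/2}\ln\lambda$ therefore contributes less than every power of $1/\lambda$ to the inversion integrals.

On the remaining range, the real and imaginary parts are
$$e^{-(q+\rho^2)\tau^2/2}\big(1+\tilde O(1/\lambda)\big),\qquad e^{-(q+\rho^2)\tau^2/2}\big(-q\tau^3/6+\tilde O(\lambda^{-3/2})\big).$$
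Fourier inversion gives
$$\frac{F'(0)}{F(0)}=-\frac q{2(q+\rho^2)^2}+\tilde O(\lambda^{-2}),\qquad\frac{F''(0)}{F(0)}=-\frac1{q+\rho^2}+\tilde O(\lambda^{-2}).$$
This proves (4).

**Omitted terms.** By the first bound, the terms with $|j-q|>\rho\ln^2\lambda$ contribute less than $\delta$ times every power of $1/\lambda$. For the others, Stirling's formula gives
$$p(j)=\varphi_{\tilde\rho}(j-q)\big(1+\tilde O(\rho/\lambda)\big),\qquad\tilde\rho^2=\frac{\rho^2q}{q+\rho^2}=\rho^2(1+O(\eta)).\tag{17}$$
The normalization here follows from Poisson summation.

Let $T_d=\sum_{j\notin\mathcal W_0}(j-q)^dp(j)$. Since $\Delta\le\ln\lambda$, comparison of sums with integrals gives
$$T_0\sim\operatorname{erfc}(\Delta/\sqrt2),\qquad T_2\sim\rho^2\big(2\Delta\varphi(\Delta)+\operatorname{erfc}(\Delta/\sqrt2)\big).$$
In particular (6) holds, and $T_0=O(\delta)$.

The two tails nearly cancel in $T_1$. They begin at $L_0+\psi$ and $-(L_0-\psi)$, for some $L_0=\Delta\rho+O(1)$. Put $R(b)=\sum_{j\ge0}(b+j)\varphi_{\tilde\rho}(b+j)$. For $b=\Delta\rho+O(1)$,
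$$R'(b)=\int_\Delta^\infty(1-u^2)\varphi(u)\,du+o(\delta)=-\Delta\varphi(\Delta)+o(\delta).$$
The relative error in (17) contributes $\tilde O(\eta\delta)$ to $T_1$. Thus
$$T_1=R(L_0+\psi)-R(L_0-\psi)+o(\delta)=-2\psi\Delta\varphi(\Delta)+o(\delta).$$
Substitution in $\hat{\mathsf E}X^d-\mathsf EX^d=(T_0\mathsf EX^d-T_d)/(1-T_0)$ proves (5). □

## B Proof of Proposition 4.1

### B.1 Empirical averages

**Lemma B.1** *Under (A), fix $\theta\in\mathcal R(M)$. The law of $q_i$ modulo one, restricted to typical observations, has density $1+O(1/\rho_0)$. Under (B) as well, $\langle\lambda_i\psi_i\rangle=o(\lambda)$ uniformly in $\theta$ and $\Delta$, with probability tending to one.*

**Proof.** Given the true count $Q_i$, the restricted density of $q$ is
$$\varphi_{\sigma_0}(r(q)-Q_i)\,\alpha(1+\rho^2/q)$$
on an interval, and zero outside it. Its total variation is $O(1/\rho_0)$. The periodization of a function differs from its integral by at most its total variation. Averaging over $Q_i$ proves the first statement.

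In one pixel, the typical values $q_i$ depend on five parameters, with polynomially bounded ranges and derivatives. Apply Hoeffding's inequality, with deviation $T^{-1/4}$, on a net of polynomial size. A union bound over pixels and integers $1\le j\le\ln\lambda$ gives
$$\sup_{\theta,j}\big|\langle\lambda_ie^{2\pi\mathrm ijq_i}\rangle\big|=o(\lambda).$$
Now $2\psi=\{-q-\Delta\rho\}-\{q-\Delta\rho\}$, where braces denote fractional parts. The fractional part lies between trigonometric polynomials whose means are arbitrarily close to $1/2$. Translation preserves the moduli of their coefficients, so the second statement follows uniformly in $\Delta$. □

Call $f_i$ **regular** if its supremum and its total variation in $t$ are $O(1)$ in every pixel. The monotone families $v_i/\lambda$ and $\lambda_i/\lambda$ are regular. So is $g_i/B$, because a difference of two exponentials has at most one turning point. Regularity is preserved by sums, products, and reciprocals of families bounded away from zero.

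Hoeffding's inequality for the typical parts shows that, with probability tending to one, all partial sums over $t$ of $\xi_i^j-\mathbb E\xi_i^j$ are $\tilde O(\lambda^{j/2}\sqrt T)$, for $j=1,2,3$. We work on this event, on the event of Lemma B.1, and with all observations typical.

The first three moments of $\xi_i$ are $0$, $\lambda_i+\sigma_0^2$ and $\lambda_i$. Also $e=(\xi-g)/\alpha$, and
$$\frac{\lambda_i+\sigma_0^2}{\alpha^2V}-1=\eta\big(z+(1-x)w\big)+o(\eta).$$
Summation by parts, (B) and $B^2/\lambda=o(\eta)$ therefore give, simultaneously for all regular $f$,
$$\langle fe\rangle=-\langle fg\rangle/\alpha+o(1),\qquad\langle fe^3\rangle=\tilde O(\lambda B),\tag{18}$$
$$\langle f(e^2/V-1)\rangle=\eta\langle f(z+(1-x)w)\rangle+o(\eta).\tag{19}$$
These estimates also hold within each pixel.

### B.2 The three averaged equations

Put $a=\hat{\mathsf E}X$. By Lemma 3.1,
$$a=-\rho^2v/(2V^2)+\tilde O(\eta/\sqrt\lambda)+O(\delta).$$
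Since $y-Q=\rho^2\ell-X$, equations (2) and (18) give
$$A_0=-\rho^2\langle g_i/\lambda_i\rangle+o(\eta B)+O(\delta)=O(\omega).\tag{20}$$
They also give $\langle\ell a\rangle=\tilde O(\eta B/\lambda+\delta/\sqrt\lambda)=o(\eta^2+\delta)$.

Next, by (4) and (5),
$$\frac{A_2}{\rho^2}-1=\rho^2\Big\langle\ell^2-\frac1{q+\rho^2}\Big\rangle-2\langle\ell a\rangle-\delta+o(\eta^2+\delta).$$
By (2),
$$\ell^2-\frac1{q+\rho^2}=\frac1V\Big(\frac{e^2}V-1\Big)-\frac{ve^3}{V^4}+\frac{ve}{V^3}+\tilde O(\lambda^{-2}).$$
Applying (18) and (19), we obtain
$$A_2/\rho^2-1=\eta^2x\big(\mu_1z+\mu_2(1-x)\big)-\delta+o(\eta^2+\delta).\tag{21}$$

Finally, put $G=A_1/\rho^2-\langle m-v\rangle$. Direct expansion gives
$$G=\Big\langle(q\ell-q+v)+\ell a-\frac{a(q+\rho^2)}{\rho^2}-\frac{\hat{\mathsf E}X^2}{\rho^2}\Big\rangle.$$
The first term equals $ve^2/(2V^2)+fe^3/\lambda^2+\tilde O(1/\lambda)$ for a regular $f$. The last two terms sum to
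$$-\frac v{2V}-\frac{\delta\lambda_i\psi}{\rho^2}+o(\eta+\delta/\eta).$$
Lemma B.1, (18) and (19) yield
$$G=\frac\eta2\big(z+\mu_1(1-x)\big)+o(\eta+\delta/\eta),\qquad A_1=\rho^2\big(G+\langle e\rangle-A_0\big).\tag{22}$$
In particular $A_1/\lambda=O(\omega)$.

### B.3 The updates

**Variance.** Equations (8), (20) and (22) prove the first part of (10). The quadratic form in (9) is $O(\omega^2)=o(\rho^2(\eta^2+\delta))$. Hence (21) proves (11), for any choice of $\zeta=z+o(1)$.

**Intensities.** In each pixel, define $h$ by requiring that $1-h$ lie in the span of $\lambda_i$ and $t\lambda_i$, and that $\sum_th=\sum_tth=0$. Then $h$ is bounded in terms of $K$. Since $(1-h)/\lambda_i$ is affine and $w$ is uniformly non-affine,
$$\langle h_i/\lambda_i\rangle=\langle h_i^2/\lambda_i\rangle\asymp1/\lambda.\tag{23}$$
We have $\alpha m=\lambda_i-c+\xi-\alpha(\rho^2\ell-a)$. Its pixel averages against $1$ and $t/T$ equal those of $\lambda_i-c$, up to $O(1)$.

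The map from $(\bar u,\bar k)$ to these two averages of $\bar ue^{-\bar kt/T}$ has bounded second derivatives and a uniformly invertible Jacobian on compact sets with $\bar u>0$. The inverse function theorem, applied to (7), gives
$$\alpha v^+=\lambda_i-c(1-h)+O(1+B^2/\lambda).$$
Since $\omega=O(1)$, this completes (10).

**Offset.** Equations (7) and (8) imply $\langle e^+\rangle=0$. Thus, if $\theta$ is itself an update, then $\langle e\rangle=0$ and $g=ch+O(1)$. Equations (20) and (22) become
$$A_0=-c\rho^2\langle h_i/\lambda_i\rangle+o(\eta B)+O(\delta),\qquad A_1/\lambda=o(\eta B)+O(\delta).$$
Solving (8) gives (12), with
$$\vartheta=\alpha\rho^2\langle h_i/\lambda_i\rangle\langle\hat{\mathsf E}Q^2\rangle/\det H.$$
By (23), $\vartheta$ is positive and of order $\eta$.

**Gain.** Add $\rho^2$ times the first row of (8) to the second. Since $\langle e\rangle=0$,
$$(\langle m\rangle+\rho^2)(c^+-c)+(\langle\hat{\mathsf E}Q^2\rangle+\rho^2\langle m\rangle)(\alpha^+-\alpha)=\alpha\rho^2G.\tag{24}$$
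By (2) and (18), $\langle m\rangle=\langle\lambda_i\rangle/\alpha+O(B)$ and $\langle\hat{\mathsf E}Q^2\rangle=\langle\lambda_i^2\rangle/\alpha^2+O(\lambda B)$. The ratio of the two coefficients in (24) is therefore $L+O(B/\lambda^2)$, where
$$L(\alpha,\sigma^2)=\frac{\langle\lambda_i\rangle/\alpha+\rho^2}{\langle\lambda_i^2\rangle/\alpha^2+\rho^2\langle\lambda_i\rangle/\alpha}.$$
To absorb the offset increment, define
$$\zeta=(1-\alpha-Lc)/\eta=z+O(B/\rho_0^2).$$
Since $\partial_\alpha L=O(1/\lambda)$ and $\partial_{\sigma^2}L=O(1/\lambda^2)$, equations (10) and (11) give
$$L^+-L=O\big((\omega+\rho^2(\eta^2+\delta))/\lambda^2\big).$$
Thus (24) yields
$$-\eta(\zeta^+-\zeta)=(1+o(1))\frac{\rho^2G}{\lambda^2\mu_{-2}}+O\Big(\frac{B\omega+B\rho^2(\eta^2+\delta)}{\lambda^2}\Big).$$
The last term is $o((\eta^2+\delta)/\lambda)$, because $B=o(\rho_0)$ and $\eta B=o(1)$. Inserting (22) proves (13). □

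## C Proof of Proposition 4.4

Let $\mathcal J(\rho,q)$ be the mean of $(j-q)^2$ under the normalized weights $\varphi_\rho(j-q)$ on the integers with $|j-q|<\Delta\rho+1$. It is nondecreasing in $\rho$. Indeed, increasing $\rho$ tilts the weights outward and adds only outermost points.

Suppose that $\rho\ge\rho_\Delta$. Poisson summation gives $\sum_{j\in\mathbb Z}\varphi_\rho(j-q)\le1.01$ and
$$\Big|\sum_{j\in\mathbb Z}\Big(\frac{(j-q)^2}{\rho^2}-1\Big)\varphi_\rho(j-q)\Big|\le80\rho^2e^{-2\pi^2\rho^2}\le2\delta_0.$$
The last inequality follows from monotonicity in $\rho$ and from $5.1(\Delta+3)^2/(\Delta+2)\le e^{\Delta+5/2}$ for $\Delta\ge2$.

Each omitted tail starts within $\Delta\rho+2$ of $q$, and $(u^2-1)\varphi(u)$ decreases for $u\ge2$. Each tail therefore contributes at least
$$\int_{\Delta+2}^\infty(u^2-1)\varphi(u)\,du=2\delta_0$$
to this sum. The retained terms contribute at most $-2\delta_0$. Using monotonicity for smaller $\rho$, we conclude that, for all $\rho$ and $q$,
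$$\mathcal J(\rho,q)\le(1-1.9\delta_0)\max(\rho,\rho_\Delta)^2.\tag{25}$$

Now work with typical observations and use induction on the iteration number. Suppose that $\alpha\to1$, $c=O(1)$, $\rho=O(1)$ and $v_i/\lambda_i\to1$ uniformly. Then $q$ lies between $y$ and $v$, so $y-q=\rho^2\ell\to0$. The Poisson factor in (1) is constant on the bounded window, up to a factor $1+o(1)$. Hence $A_2=\langle\mathcal J(\rho,q_i)\rangle+o(1)$.

With a common window, (9) is a least squares residual. Its quadratic form thus lies between $0$ and $A_2$. Consequently $c^+-c=O(1)$, $\alpha^+-\alpha=O(1/\lambda)$ and $(\rho^+)^2\le A_2+o(1)$. Since $m_i/\lambda_i\to1$ uniformly, (7) gives $v_i^+/\lambda_i\to1$ uniformly. The induction hypotheses persist, and (25) gives
$$(\rho^+)^2\le(1-\delta_0)\max(\rho,\rho_\Delta)^2$$
for large $\lambda$. Applying this bound $n$ times proves the proposition. □
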